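# Near-Linear-Work Approximate Asymmetric k-Center and Variants

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that asymmetric $k$-center can be approximated within $\log^* k+O(1)$, for every $k$, from polylogarithmically many queries that ask which points lie within a given distance to or from a given set. The ratio matches the known hardness threshold of $\log^* n-O(1)$ up to an additive constant. The main tool is the *nearly maximal anchor set*, which replaces the sequential phase of earlier algorithms without using any extra center.

Our algorithms are Monte Carlo and assume polynomially bounded integer lengths. On a directed graph with $n$ vertices and $m$ arcs, they take $\widetilde O(m+n)$ time. On a table of distances, they take $\widetilde O(nk)$ work and polylogarithmic depth, and $\Omega(nk)$ work is necessary for $2\le k\le n/2$. The previous parallel algorithm has $O(n^2(k+\log^*n))$ work and depth linear in $k$. On graphs, we also obtain near-linear time for polynomially bounded center costs, and for one ordering that is $O(\log^*n)$-approximate for all $k$ at once.

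**Keywords:** Parallel algorithms, approximation algorithms, $k$-center, directed graphs, set cover

## 1. INTRODUCTION

The $k$-center problem asks where to put $k$ facilities so that every point can be reached quickly from one of them. Let $V$ be a set of $n$ points, and let $d(u,v)$ be the distance from $u$ to $v$, which obeys the triangle inequality. The goal is to find $S\subseteq V$ with $|S|\le k$ that minimizes the *radius* $\max_{v}\min_{s\in S}d(s,v)$. For symmetric $d$, the best ratio is 2 unless P = NP [Gon85, HS85]. Distances in directed networks are not symmetric, and there the answer is different. Panigrahy and Vishwanathan [PV98] gave an $O(\log^*n)$-approximation, which Archer [Arc01] improved to $O(\log^*k)$. Chuzhoy et al. [CGH+05] proved that ratio $\log^*n-O(1)$ cannot be reached in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$.

In the symmetric case, the optimal ratio is also cheap to obtain. It takes $O(nk)$ time on a distance table [Gon85], takes near-linear time on an undirected graph [Tho05], and is achievable in RNC [BT10]. We know of no comparable bounds in the asymmetric case. The algorithms for general $k$ start from all $n^2$ distances, which take $\widetilde O(mn)$ time to compute on a graph. Near-linear time is known for $k=1$ [BRS+18].

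Blelloch, Peng, and Tangwongsan [BPT11] (BPT) studied the problem as an application of their linear-work set-cover algorithm. The algorithm of [PV98] has two phases. One picks "center-capturing" vertices one at a time, and the other solves a short sequence of set-cover instances. BPT parallelized the set-cover phase and left the other sequential. This gives $O(n^2(k+\log^*n))$ work and $O(k\log n+\log^3n\log^*n)$ depth, which is an RNC bound only for polylogarithmic $k$. Later work on parallel set cover [DDŁM24, GJ26] does not address the sequential phase.

That phase is delicate because the budget has no slack. Each vertex it picks must be paid for by a different optimal center, so a procedure that is accurate to within $1+\varepsilon$ does not suffice. Moreover, identifying the center-capturing vertices of a sparse graph takes essentially quadratic time under the Strong Exponential Time Hypothesis (Section 4).

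**Our Contributions:** We formulate what is needed from that phase as a *nearly maximal anchor set*. We find one by sampling from a crude set cover and verifying the samples together. The resulting algorithm sees the distances only through polylogarithmically many multi-source searches. For polynomially bounded integer lengths, we obtain the following results, each with high probability.

— *Directed graphs.* We give a $(\log^*k+O(1))$-approximation in $\widetilde O(m+n)$ time for every $k$.

— *Distance tables.* We obtain the same ratio in $\widetilde O(nk)$ work and polylogarithmic depth. This removes the restriction on $k$ in BPT's RNC result and reduces their work bound by a factor of $\widetilde\Omega(n)$. For $2\le k\le n/2$, the work is optimal up to logarithmic factors.

— *Directed graphs in parallel.* The problem reduces to polylogarithmically many single-source shortest-path computations, which gives $\widetilde O(m+n)$ work and $n^{1/2+o(1)}$ depth. Conversely, directed reachability reduces to the problem.

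— *Costs and orderings.* On graphs, in $\widetilde O(m+n)$ time, we give a $(\log^*n+O(1))$-approximation when centers have polynomially bounded positive integer costs. In the same time, we order $V$ so that every prefix is a $(4\log^*n+O(1))$-approximation for its size.

We have not optimized the logarithmic factors or the additive constants, and both are large.

## 2. PRELIMINARIES AND NOTATION

Distances satisfy $d(v,v)=0$ and the triangle inequality. Each is either $\infty$ or a nonnegative integer bounded by $n^{O(1)}$. Every vertex has a positive integer cost $c(v)\le n^{O(1)}$, and ordinary $k$-center has unit costs. For a vector $z$, let $z(S)=\sum_{v\in S}z_v$. Put $N=c(V)$ and $\ln^+y=\max\{0,\ln y\}$. The function $\log^*$ counts how often $\log_2$ must be applied to reach a value at most 1.

We count work and depth on a CRCW PRAM, and $\widetilde O$ hides powers of $\log n$. *With high probability* (w.h.p.) means with probability at least $1-n^{-a}$, for any desired constant $a$.

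Most of the paper concerns a fixed radius $r$. For $X\subseteq V$, let
$$\mathrm{Out}_j(X)=\{v:\exists x\in X,\ d(x,v)\le jr\},\qquad \mathrm{In}_j(X)=\{v:\exists x\in X,\ d(v,x)\le jr\}.$$
A set $X$ is a *$j$-cover* of $A$ if $A\subseteq \mathrm{Out}_j(X)$. Let $\gamma(r)$ be the least cost of a 1-cover of $V$.

A *query* specifies $j$ and sets $X,Y\subseteq V$, and asks for $Y\cap\mathrm{Out}_j(X)$ or $Y\cap\mathrm{In}_j(X)$. By default $Y=V$. The *width* of the query is $\min\{|X|,|Y|\}$. On a graph, a query is one shortest-path computation from a new source joined to $X$, with the original arcs reversed for $\mathrm{In}_j$. On a table, a query of width $w\ge1$ takes $O(nw)$ work and $O(\log n)$ depth.

A *sample of intensity $z$* contains each $v$ independently with probability $1-e^{-z_v}$. It therefore misses a set $S$ with probability $e^{-z(S)}$. The first lemma is a form of Cohen's size estimation [Coh97].

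**Lemma 2.1** *Let $z\ge0$, $s>0$, and $0<\beta\le1$. With $O(\beta^{-2}\log n)$ queries on samples of intensity $z/s$, we can w.h.p. estimate $\min\{z(\mathrm{In}_j(v)),4s\}$ within $\pm\beta s$ for all $v$. The same holds for $\mathrm{Out}_j$.*

PROOF. A sample $X$ misses $\mathrm{In}_j(v)$ exactly when $v\notin\mathrm{Out}_j(X)$. By Hoeffding's inequality, the fraction $f_v$ of samples that miss it is w.h.p. within $\beta e^{-4}$ of $e^{-z(\mathrm{In}_j(v))/s}$. Output $-s\ln\max\{f_v,e^{-4}\}$, which is an $se^4$-Lipschitz function of $f_v$. □

**Lemma 2.2** *Given $Z\subseteq V$, $O(\log n)$ queries of width at most $|Z|$ tell every $u$ whether $Z\cap\mathrm{In}_j(u)$ has exactly one member and, if so, which one. The same holds for $\mathrm{Out}_j$.*

PROOF. For each bit position, split $Z$ by that bit of the vertex identifiers and query both parts. There is exactly one member if and only if, at every position, exactly one part reaches $u$. The answers then spell its identifier. □

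## 3. IMPLICIT GREEDY COVER

The balls of a sparse graph can have total size $n^2$, so we cannot list them and run a set-cover algorithm. A parallel greedy algorithm, however, examines its input only polylogarithmically many times, and each examination can be replaced by queries.

**Theorem 3.1 (Cover)** *Fix $0<\varepsilon\le1$. The algorithm $\mathtt{Cover}(A,j)$ returns a $j$-cover $C$ of $A$. It uses $O(\log^6n)$ queries, plus $\widetilde O(n)$ work in polylogarithmic depth. If $A$ has a $j$-cover of cost at most $B$, where $B>0$, then w.h.p.*
$$c(C)\le(1+\varepsilon)\,B\,\bigl(1+\ln^+(c(A)/B)\bigr).$$
*For unit costs, all queries then have width $O(B\log n)$ w.h.p. The algorithm need not know $B$.*

**Connection with previous work:** The ingredients of this section are known. We use the decreasing thresholds of [BRS94, BPT11] and the multiplicative increments of positive LP solvers [LN93, You01]. For unit costs and optimal $B$, the guarantee is that of [BPT11, Corollary 5.4]. Thorup [Tho05] ran a parallel algorithm implicitly on undirected graph distances, and Cohen et al. [CDPW14] used sketches for greedy coverage by balls. We give a full proof because we need costs, low depth, and narrow queries together.

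We drop the subscript $j$ in this section. The algorithm maintains a fractional solution $x$ and a set $U\subseteq A$ of live vertices. Define
$$a_u=x(\mathrm{In}(u)),\qquad y_u=c(u)e^{-a_u},\qquad g_v=y(U\cap\mathrm{Out}(v)),\qquad Y=y(U).$$
A vertex that a sample of intensity $x$ fails to cover can cover itself, and $y_u$ is the expected cost of doing so.

---
**Algorithm 3.1** $\mathtt{Cover}(A,j)$ — greedy cover from queries.

If $A=\emptyset$, return $\emptyset$. Let $\eta=\varepsilon/14$, $L=1+\ln(N/\eta)$, and $\delta=\eta/(2L)$. Let $T$ be the least integer with $(\eta/N)(1+\delta)^{T-1}>2L$. Set $U=A$ and $x_v=\eta/N$ for all $v$.

i. For $i=\lceil\eta^{-1}\ln N\rceil,\dots,1,0$, run a *phase* with threshold $\theta=e^{i\eta}$. A phase repeats these steps $T$ times:

1. Compute estimates $\tilde a_u$ of $\min\{a_u,4L\}$ within $\pm\eta/2$. Remove from $U$ every $u$ with $\tilde a_u>L$.
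2. Mark every $v$ with $g_v\ge e^{\eta}\theta c(v)$, and no $v$ with $g_v<e^{-\eta}\theta c(v)$.
3. Multiply $x_v$ by $1+\delta$ for every marked $v$.

ii. Draw $\Theta(\log n)$ samples $X$ of intensity $x$. Return the cheapest of the sets $X\cup(A\setminus\mathrm{Out}(X))$.

---

**Implementation:** Step 1 applies Lemma 2.1 with $s=L$ and $\beta=\eta/(2L)$. After it, every live vertex has $a_u\le2L$ and $|\tilde a_u-a_u|\le\eta/2$. Every removed vertex has $a_u\ge L-1$, so the removed vertices have total $y$-weight at most $\eta$.

For Step 2, let $\tilde y_u=c(u)e^{-\tilde a_u}$ on $U$ and $\tilde y_u=0$ elsewhere. Then $\tilde y(\mathrm{Out}(v))$ is within a factor $e^{\eta/2}$ of $g_v$. Apply Lemma 2.1 to $\tilde y$ with $\beta=\eta/8$ and $s=\theta2^{\lceil\log_2c(v)\rceil}$, which takes $O(\log n)$ different values. The additive error is at most $\eta\theta c(v)/4$. Marking $v$ when its estimate is at least $\theta c(v)$ therefore meets the specification.

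There are $O(\log n)$ phases, $T=O(\log^2n)$, and each repetition makes $O(\log^3n)$ queries. This gives the stated query, work, and depth bounds. All estimates are accurate w.h.p., and we assume so below.

**Approximation Guarantee:** We first show that the phase with threshold $\theta$ ends with
$$g_v<e^\eta\theta c(v)\quad\text{for all }v.\tag{1}$$
The value $g_v$ never increases, so a vertex that violates (1) was marked in every repetition. Then $x_v>2L$ at the start of the last repetition. Step 1 leaves no live vertex in $\mathrm{Out}(v)$, and so $g_v=0$, a contradiction.

By (1) for the preceding phase, $g_v\le e^{2\eta}\theta c(v)$ throughout the phase with threshold $\theta$. In the first phase this holds because $g_v\le N\le\theta$. Summing over a cover of cost at most $B$ gives
$$Y\le e^{2\eta}\theta B.\tag{2}$$

Consider an execution of Step 3 that raises the cost $\sum_vc(v)x_v$ by $\kappa$ and lowers $Y$ to $Y'$. Each live $a_u$ grows by some $\Delta a_u\le2L\delta=\eta$. Hence
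$$Y-Y'\ge e^{-\eta}\sum_{u\in U}y_u\,\Delta a_u=e^{-\eta}\sum_vg_v\,\Delta x_v\ge e^{-2\eta}\theta\kappa.$$
By (2) and $\theta\ge1$, it follows that
$$\kappa\le e^{4\eta}\int_{Y'}^{Y}\min\{1,B/t\}\,dt.$$
At the end, (1) with $\theta=1$ gives $Y\le e^\eta B$, so the final $Y$ is at most $e^\eta\int_0^Y\min\{1,B/t\}\,dt$.

These ranges of integration are non-overlapping parts of $[0,c(A)]$. The integrals thus sum to at most $\Psi=B(1+\ln^+(c(A)/B))$, and $\Psi\ge1$ since $A\neq\emptyset$. The initial cost and the removed vertices each contribute at most $\eta$. Each candidate in Step ii therefore has expected cost at most
$$\sum_vc(v)x_v+y(A)\le e^{4\eta}\Psi+2\eta\le e^{6\eta}\Psi.$$
By Markov's inequality, its cost exceeds $e^{7\eta}\Psi\le(1+\varepsilon)\Psi$ with probability at most $e^{-\eta}$. The cheapest candidate meets the bound w.h.p.

For unit costs, the same estimate gives $x(V)=O(B\log n)$ at all times. By (2), a sample in Step 2 has expected size $O(Y/\theta)=O(B)$. Chernoff bounds now give the claim about widths. This proves Theorem 3.1. □

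From now on, $\mathtt{Cover}$ is run with $\varepsilon=0.01$.

## 4. ANCHORS

Applying $\mathtt{Cover}$ repeatedly to its own output brings the cost down to a constant times $\gamma(r)$, but the guarantee never reaches $\gamma(r)$ itself. The difference must come from savings among optimal centers that lie close to one another. An optimal center with no other center nearby offers no such saving, so it has to be replaced at no loss at all. The following definition describes replacements of this kind.

**Definition 4.1 (Anchor Set)** *A set $Q\subseteq V$ is an* anchor set *if it is*

(1) Independent. *The sets $\mathrm{In}_1(q)$, for $q\in Q$, are pairwise disjoint.*

(2) Capturing. *Every $q\in Q$ satisfies $\mathrm{In}_1(q)\subseteq\mathrm{Out}_2(q)$.*

Let $P(Q)$ consist of one cheapest vertex from each $\mathrm{In}_1(q)$. By independence, Lemma 2.2 tells each vertex which of these sets contains it, so $P(Q)$ takes $O(\log n)$ queries to compute.

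For the analysis, fix a 1-cover $\mathcal O$ of $V$ with cost $\gamma(r)$, and call its members *centers*. The *balance* of $Q$ is $b(Q)=c(\mathcal O\setminus\mathrm{In}_1(Q))$.

**Fact 4.2** *If $Q$ is an anchor set, then $c(P(Q))+b(Q)\le\gamma(r)$, and $V\setminus\mathrm{Out}_3(Q)$ has a 1-cover of cost $b(Q)$.*

Indeed, each of the disjoint sets $\mathrm{In}_1(q)$ contains a center, which pays for its cheapest vertex. The centers in $\mathrm{In}_1(Q)$ lie in $\mathrm{Out}_2(Q)$, so they cover nothing outside $\mathrm{Out}_3(Q)$.

**Definition 4.3 (Nearly Maximal)** *A center $o$ is* isolated *if $\mathrm{In}_5(o)$ contains no other center and every vertex of $\mathrm{In}_1(o)$ costs more than $c(o)/2$. Let $I(Q)$ be the set of isolated centers outside $\mathrm{Out}_4(Q)$. An anchor set $Q$ is* nearly maximal *if*
$$c(I(Q))\le b(Q)/10.$$

Since $\mathrm{In}_1(Q)\subseteq\mathrm{Out}_2(Q)$, every center outside $\mathrm{Out}_4(Q)$ counts toward the balance.

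**Connection with previous work:** BPT's maximal nearly independent sets keep maximality and relax independence. A hard budget calls for the opposite compromise.

Condition (2) relaxes the center-capturing condition $\mathrm{In}_1(v)\subseteq\mathrm{Out}_1(v)$ of [PV98], which Gørtz and Wirth [GW06] adapted to costs. Testing the original condition at every vertex is expensive. Given two families $\mathcal A,\mathcal B$ of nonempty sets, make a vertex for each set and each element, and add a hub $h$. Add unit arcs $S\to i$ for $i\in S\in\mathcal A$, and $i\to S'$ for $i\in S'\in\mathcal B$. Add unit arcs $S'\to h$ and $h\to S$, and arcs $S\to h$ of length 2. For $r=2$, a set $S\in\mathcal A$ is center-capturing exactly when it meets every member of $\mathcal B$. The test thus solves Orthogonal Vectors, which needs essentially quadratic time under the Strong Exponential Time Hypothesis [Wil05].

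### 4.1 Finding Anchors

**Theorem 4.4 (Anchors)** *Algorithm 4.1 returns anchor sets $Q_0,\dots,Q_R$, where $R=O(\log^3n)$. W.h.p., at least one of them is nearly maximal. Each round makes one call to $\mathtt{Cover}$ and $O(\log n)$ other queries.*

---
**Algorithm 4.1** $\mathtt{Anchors}$ — sample from a cover and verify.

Let $K=\lceil\log_2N\rceil+1$, $R=\Theta(K^2\log n)$, and $Q_0=\emptyset$. For $t=0,\dots,R-1$:

1. Let $A=V\setminus\mathrm{Out}_3(Q_t)$ and $C=A\cap\mathtt{Cover}(A,1)$.
2. Choose $s$ uniformly from $\{1,2,4,\dots,2^{K-1}\}$. Draw a sample $Z$ whose intensity is $c(v)/s$ for $v\in C$ and zero elsewhere.
3. Give each vertex $u$ the label $z$ if $Z\cap\mathrm{In}_2(u)=\{z\}$, and the label $\bot$ otherwise.
4. *Accept* $z\in Z$ if every vertex of $\mathrm{In}_1(z)$ has label $z$. Add the accepted vertices to $Q_t$ to form $Q_{t+1}$.

---

Step 3 is Lemma 2.2. For Step 4, let $X_{i,\beta}$ contain the vertices whose label is $\bot$ or has $i$-th bit different from $\beta$, and query $Z\cap\mathrm{Out}_1(X_{i,\beta})$. A vertex $z$ is rejected exactly when it is returned for some $i$ with $\beta$ equal to its own $i$-th bit. All queries in these two steps have width at most $|Z|$.

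Every $Q_t$ is an anchor set, whatever the random choices. An accepted $z$ is capturing because vertices with label $z$ lie in $\mathrm{Out}_2(z)$. Two vertices accepted in the same round are independent because each vertex has one label. Finally, if $\mathrm{In}_1(z)$ met $\mathrm{In}_1(q)\subseteq\mathrm{Out}_2(q)$ for some $q\in Q_t$, then $z\in\mathrm{Out}_3(Q_t)$, contrary to $z\in A$.

It remains to prove progress. As in Valiant–Vazirani isolation [VV86], we want the sample to contain exactly one vertex of $\mathrm{In}_4(o)$ for an isolated center $o$. That vertex must also lie in $\mathrm{In}_1(o)$. A sample drawn from all of $V$ may almost never do this, since the larger ball can be polynomially larger than the smaller one. Drawing from a cover solves the problem. The cover meets every small ball, and because the large balls are disjoint, it has little weight in a typical large ball.

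**Lemma 4.5** *Suppose that $Q_t$ is not nearly maximal and that $c(C)\le2Kb(Q_t)$. Then, over the choices in Step 2,*
$$\mathbf E[b(Q_{t+1})]\le\Bigl(1-\frac1{2200K^2}\Bigr)b(Q_t).$$

PROOF. Write $b=b(Q_t)$ and $I=I(Q_t)$, and consider $o\in I$. Any center that covers a vertex of $\mathrm{In}_4(o)$ lies in $\mathrm{In}_5(o)$, and so equals $o$. It follows that
$$\mathrm{In}_4(o)\subseteq\mathrm{Out}_1(o),\tag{3}$$
and that the sets $\mathrm{In}_4(o)$, for $o\in I$, are pairwise disjoint. With $m_o=c(C\cap\mathrm{In}_4(o))$, we get $\sum_{o\in I}m_o\le2Kb$.

Because $o\notin\mathrm{Out}_4(Q_t)$, we have $\mathrm{In}_1(o)\subseteq A$. In particular $o\in A$, and so $C$ contains a vertex $v\in\mathrm{In}_1(o)$. As $o$ is isolated, $c(v)>c(o)/2$.

Suppose that $Z\cap\mathrm{In}_4(o)=\{v\}$, and take any $u\in\mathrm{In}_1(v)\subseteq\mathrm{In}_2(o)$. By (3),
$$d(v,u)\le d(v,o)+d(o,u)\le2r.$$
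Thus $v\in\mathrm{In}_2(u)\subseteq\mathrm{In}_4(o)$, and $u$ has label $v$. Hence $v$ is accepted. Applying (3) to $v$ shows that $o\in\mathrm{In}_1(v)$, so $o$ no longer counts toward the balance.

With probability $1/K$, the scale satisfies $m_o\le s<2m_o$. Given this, the event $Z\cap\mathrm{In}_4(o)=\{v\}$ has probability
$$\bigl(e^{c(v)/s}-1\bigr)e^{-m_o/s}\ge\frac{c(v)}{es}\ge\frac{c(o)}{11m_o}.$$
By the Cauchy–Schwarz inequality and $c(I)>b/10$, the expected decrease in the balance is at least
$$\frac1{11K}\sum_{o\in I}\frac{c(o)^2}{m_o}\ge\frac{c(I)^2}{11K\cdot2Kb}\ge\frac b{2200K^2}.\qquad\square$$

*Proof of Theorem 4.4:* By Fact 4.2 and Theorem 3.1, every round w.h.p. has
$$c(C)\le1.01\,b(Q_t)(1+\ln N)\le2Kb(Q_t).$$
Let $\Phi_t=b(Q_t)$ if the hypotheses of Lemma 4.5 held in all earlier rounds, and let $\Phi_t=0$ otherwise. The lemma gives $\mathbf E[\Phi_R]\le Ne^{-R/(2200K^2)}$, so $\Phi_R<1$ w.h.p.

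Suppose that all rounds meet the bound on $c(C)$ and no $Q_t$ is nearly maximal. Then $I(Q_R)$ is nonempty, and $\Phi_R=b(Q_R)\ge c(I(Q_R))\ge1$. W.h.p. this does not happen. □

### 4.2 Savings from a Nearly Maximal Set

We next adapt the halving argument of [PV98, GW06], so that it tolerates the isolated centers that remain.

**Lemma 4.6** *If $Q$ is a nearly maximal anchor set, then $V\setminus\mathrm{Out}_{15}(Q)$ has a 12-cover of cost at most $0.55\,b(Q)$.*

PROOF. Call a center $o$ a *root* if $o\in\mathrm{Out}_4(Q)$ or if $\mathrm{In}_5(o)$ contains no other center. For every non-root $o$, fix another center $\pi(o)\in\mathrm{In}_5(o)$. Each component of the graph with arcs $(o,\pi(o))$ has at most one cycle, and there are no loops. Delete one arc from each cycle and properly 2-color the remaining forest.

Let $D$ consist of:

- the non-roots of one color, choosing the color for which they cost less;
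- the centers in $I(Q)$;
- for each root $o\notin\mathrm{Out}_4(Q)$ that is not isolated, a vertex of $\mathrm{In}_1(o)$ with cost at most $c(o)/2$.

The three items are charged to disjoint groups of centers, all outside $\mathrm{Out}_4(Q)$. Therefore
$$c(D)\le c(I(Q))+\tfrac12\bigl(b(Q)-c(I(Q))\bigr)\le0.55\,b(Q).$$

Take $v\notin\mathrm{Out}_{15}(Q)$ and a center $o\in\mathrm{In}_1(v)$. Follow the sequence $o,\pi(o),\pi(\pi(o))$, stopping if it reaches a root. If it reaches none, then one of its two arcs was not deleted, so it contains both colors. In either case, $v\in\mathrm{Out}_{11}(o')$ for some $o'$ that is a root or belongs to $D$. By the choice of $v$, we have $o'\notin\mathrm{Out}_4(Q)$. So $D$ contains a vertex of $\mathrm{In}_1(o')$, possibly $o'$ itself. □

## 5. NEAR-LINEAR-WORK ASYMMETRIC k-CENTER

We now combine anchors with the recursive covering of [PV98]. We first treat a fixed radius.

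**Theorem 5.1** *Given $r\ge0$, Algorithm 5.1 returns a set $S$ of radius at most $(\log^*N+54)\,r$, and $c(S)\le\gamma(r)$ w.h.p. It uses $O(\log^{10}n)$ queries, plus $\widetilde O(n)$ work in polylogarithmic depth. For unit costs, all queries have width $O(\gamma(r)\log n)$ w.h.p.*

The algorithm cannot tell which anchor set is nearly maximal, so it completes each of them to a solution.

---
**Algorithm 5.1** $\mathtt{Centers}(r)$ — complete the anchors to a solution.

Let $h=\log^*N+2$. Let $j_1=\dots=j_h=1$ and $j_{h+1}=j_{h+2}=j_{h+3}=12$.

i. For each set $Q$ returned by $\mathtt{Anchors}$:

1. Let $A_0=V\setminus\mathrm{Out}_{15}(Q)$.
2. For $i=1,\dots,h+3$, let $A_i=A_0\cap\mathtt{Cover}(A_{i-1},j_i)$.
3. Let $S_Q=P(Q)\cup A_{h+3}$.

ii. Return the cheapest $S_Q$.

---

**Radius:** By induction on $i$, the set $A_i\cup\mathrm{Out}_{15}(Q)$ is a $(j_1+\dots+j_i)$-cover of $V$. Also, $P(Q)$ is a 16-cover of $\mathrm{Out}_{15}(Q)$. Every $S_Q$ therefore has radius at most $(h+36+16)r=(\log^*N+54)r$.

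**Cost:** Assume that all calls to $\mathtt{Cover}$ meet their guarantees and that $Q$ is nearly maximal. Such a $Q$ exists w.h.p. by Theorem 4.4. Let $b=b(Q)$. By Fact 4.2, it suffices to prove that $c(A_{h+3})\le b$. If $b=0$, then $A_0=\emptyset$, so assume $b\ge1$.

Let $f(y)=1.01(1+\ln^+y)$, which is nondecreasing. By Fact 4.2, each subset of $A_0$ has a 1-cover of cost at most $b$. Theorem 3.1 then gives
$$c(A_i)/b\le f\bigl(c(A_{i-1})/b\bigr)\qquad(i\le h).$$
We have $f(y)\le\log_2y$ for $y\ge16$, as well as $f(16)<4$ and $f(4)<3$. Since $c(A_0)/b\le N$, the ratio is at most 16 after $\log^*N$ steps. Two more steps give $c(A_h)\le3b$.

For the last three steps, Lemma 4.6 allows us to apply Theorem 3.1 with $B=0.55b$. Hence
$$c(A_{h+3})\le0.55\,b\cdot f(f(f(3/0.55)))<0.55\cdot1.73\,b<b.$$

**Work and Depth Bounds:** There are $O(\log^3n\log^*n)$ calls to $\mathtt{Cover}$, and they dominate the number of queries, the work, and the depth. For unit costs, every set passed to $\mathtt{Cover}$ has a cover of size at most $\gamma(r)$. Furthermore, $|Q|\le\gamma(r)$, and $|Z|\le|C|=O(\gamma(r)\log n)$ w.h.p. This bounds all widths and proves Theorem 5.1. □

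A search over $r$ gives the main result.

**Theorem 5.2** *For polynomially bounded nonnegative integer lengths and every $k$, asymmetric $k$-center has a randomized algorithm that w.h.p. returns at most $k$ centers and achieves ratio $\log^*k+O(1)$. It can be implemented in*

1. *$\widetilde O(m+n)$ sequential time on a directed graph with $m$ arcs;*
2. *$\widetilde O(m+n)$ work and $n^{1/2+o(1)}$ depth on such a graph;*
3. *$\widetilde O(nk)$ work and polylogarithmic depth, given random access to the distance table.*

PROOF. We may assume that the optimal radius $\mathsf{opt}$ is finite. Say that $r$ *succeeds* if $\mathtt{Centers}(r)$ returns at most $k$ vertices. Every $r\ge\mathsf{opt}$ has $\gamma(r)\le k$, and so succeeds w.h.p. With $O(\log n)$ calls, binary search finds a successful integer $r$ such that $r=0$ or $r-1$ failed. W.h.p. $r\le\mathsf{opt}$, so the ratio is at most $\log^*n+54$. If $k\ge\log_2\log_2n$, this is at most $\log^*k+56$.

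For smaller $k$, replace $\mathtt{Centers}(r)$ by the following test. Compute $A=\mathtt{Cover}(\mathtt{Cover}(V,1),1)$. If $\gamma(r)\le k$, then w.h.p.
$$|A|\le k f(f(n))=O((\log\log n)^2).$$
Declare failure if $|A|$ exceeds this bound. One query for each member of $A$ reveals the sets $A\cap\mathrm{Out}_1(v)$ for all $v$. Keep one vertex for each distinct set, and examine all $k$-tuples of kept vertices in parallel. There are at most $2^{k|A|}=n^{o(1)}$ tuples. If $\gamma(r)\le k$, one of them is a 1-cover of $A$, and hence a 3-cover of $V$. The ratio in this case is 3.

For (1), answer the queries with Dijkstra's algorithm. For (2), use the algorithm of Cao and Fineman [CF23]. On directed graphs with polynomially bounded nonnegative integer lengths, it computes exact single-source distances in near-linear work and $n^{1/2+o(1)}$ depth w.h.p.

For (3), all queries have width $O(k\log n)$ w.h.p. when $r\ge\mathsf{opt}$. Abort any call that exceeds this bound and count it as a failure. Each query then takes $\widetilde O(nk)$ work and $O(\log n)$ depth. □

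## 6. VARIANTS AND LOWER BOUNDS

### 6.1 Centers with Costs

In the weighted problem [GW06], the constraint $|S|\le k$ is replaced by a budget on $c(S)$. Theorem 5.1 already allows costs, and $\log^*N=\log^*n+O(1)$. The same binary search gives the following.

**Corollary 6.1** *With polynomially bounded integer lengths and polynomially bounded positive integer costs, the weighted problem can w.h.p. be approximated within $\log^*n+O(1)$ without exceeding the budget. This takes $\widetilde O(m+n)$ time on a graph, or $\widetilde O(n^2)$ work and polylogarithmic depth on a table.*

### 6.2 Prefix-Optimal Orderings

Farthest-first traversal [Gon85] gives one ordering that serves every $k$ in a symmetric metric. BPT obtain a similar prefix guarantee for max cover. A standard doubling argument (compare [DL05]) gives a directed counterpart. Costs are again unit.

**Theorem 6.2** *Given a directed graph with polynomially bounded nonnegative integer lengths, we can order its vertices in $\widetilde O(m+n)$ time so that, w.h.p., for every $k$ the first $k$ vertices form a $(4\log^*n+O(1))$-approximate $k$-center solution.*

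PROOF. Let $\alpha=\log^*n+54$. Set $r_0=0$ and $r_i=2^{i-1}$ for $1\le i\le J$, where $J=O(\log n)$ and $r_J$ is at least every finite distance. Let $S_i=\mathtt{Centers}(r_i)$ and $T_0=S_0$.

Form $T_i\subseteq T_{i-1}$ by replacing each $s\in S_i$ with a vertex $t\in T_{i-1}$ that minimizes $d(t,s)$. This takes one run of Dijkstra's algorithm. W.h.p. $|T_i|\le\gamma(r_i)$ for all $i$. By induction, $T_i$ has radius at most $\alpha(r_0+\dots+r_i)\le2\alpha r_i$.

List $T_J$ first, then $T_{J-1}\setminus T_J$, and so on, ending with $V\setminus T_0$. Given $k$ with finite optimum $\mathsf{opt}_k$, take the least $i$ with $r_i\ge\mathsf{opt}_k$. Then $r_i\le2\,\mathsf{opt}_k$ and $|T_i|\le k$. The first $k$ vertices include $T_i$, so their radius is at most $4\alpha\,\mathsf{opt}_k$. □

### 6.3 Lower Bounds

The work bound for tables is nearly optimal. Similar bounds are known for symmetric clustering [MP04], and we include a short proof for our setting.

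**Proposition 6.3** *Let $2\le k\le n/2$. A randomized algorithm that achieves ratio less than $n$ with probability at least $2/3$ must read $\Omega(nk)$ table entries in the worst case.*

PROOF. Take $\ell=k-1$ hubs and $n-\ell$ leaves. Give each leaf an independent, uniformly random hub, from which it has distance 1. All other distances between distinct points are $n$. Then choose a uniformly random leaf $v^*$ and change its unit entry to $n$. The hubs together with $v^*$ have radius 1, and every other solution has radius $n$.

Fix the random bits of an algorithm that reads at most $q$ entries, none of them twice. Run it for at most $q$ reads on the table before the change. Call a leaf *found* if its unit entry is read. At most $2q/\ell$ leaves have more than $\ell/2$ of their hub entries read. For an unfound leaf with at most $\ell/2$ earlier reads, the next read finds it with probability at most $2/\ell$. So at most $4q/\ell$ leaves are found in expectation.

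If $v^*$ is not found, the run on the changed table is identical, and its output is correct for at most one choice of $v^*$. The success probability is thus at most $(4q/\ell+1)/(n-\ell)$, which forces $q=\Omega(nk)$. □

On graphs, polylogarithmic depth with near-linear work would give the same bounds for directed reachability.

**Proposition 6.4** *Directed $s$–$t$ reachability on $n\ge3$ vertices reduces, in linear work and logarithmic depth, to $n$-approximate asymmetric 1-center with polynomially bounded lengths.*

PROOF. Give the original arcs unit length and add two vertices $a$ and $b$. Add unit arcs $a\to s$, $t\to b$, and $b\to v$ for every original $v$. Add an arc $b\to a$ of length $n^3$.

If $s$ reaches $t$, then $a$ has radius at most $n+2$, while every other vertex has radius at least $n^3>n(n+2)$. Otherwise, $a$ has infinite radius and $b$ has finite radius. The approximation therefore returns $a$ exactly when $s$ reaches $t$. □

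## 7. CONCLUSION

Nearly maximal anchor sets allow asymmetric $k$-center to be approximated at its hardness threshold, up to an additive constant, with polylogarithmically many multi-source searches. For polynomially bounded integer lengths, this gives near-linear time on directed graphs and an RNC algorithm with $\widetilde O(nk)$ work on distance tables. We use randomness both to estimate the weights of balls and to isolate anchors, and we leave deterministic near-linear time open.
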